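# Polynomial rates of identification for Poisson autoregressions with unobserved covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douc, Roueff and Sim characterized the identifiable parameters of Poisson autoregressions whose covariates are absent or observed. We ask how accurately the feedback coefficients can be recovered when the covariates are not observed, and their contribution to the intensity is an arbitrary sequence with values in a given interval. There is then one nuisance parameter per observation. We prove that, for all orders $(p,q)$, the coefficients can nevertheless be estimated at a polynomial rate, uniformly over all such sequences. At an interior parameter, this holds if and only if the usual coprimality condition does. In the model of order one, with feedback of size $\beta$, the minimax exponent is of exact order $\beta/\log(1/\beta)$ as $\beta\to0$.

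*Keywords:* identifiability, observation-driven models, time series of counts, omitted covariates, minimax rates.

## 1. Introduction

Poisson autoregressions are the basic observation-driven models, in the sense of Cox [6], for count data. In the PARX$(p,q)$ model of [1], the count $Y_t$ is conditionally Poisson with mean
$$
X_t=\omega_t+\sum_{i=1}^pa_iX_{t-i}+\sum_{j=1}^qb_jY_{t-j},\tag{1.1}
$$
where the *input* $\omega_t$ is a function of exogenous covariates. A constant input gives the INGARCH model of [9]. The parameter $\theta=(a_{1:p},b_{1:q})$ measures contagion, as opposed to exposure to a common environment.

Douc, Roueff and Sim [7] proved that an interior INGARCH parameter is identifiable if and only if two polynomials built from $a_{1:p}$ and $b_{1:q}$ are coprime. They also showed that covariates can make this condition unnecessary. Their equivalence classes are defined by the joint law of the counts and the covariates, so all covariates must be observed.

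We study what remains when none is observed and we only know that $m\le\omega_t\le M$. A logarithmic rate seems the most one could hope for. Adding $\delta$ to $b_1$ adds $\delta Y_{t-1}$ to the right-hand side of (1.1), and the largest of $n$ counts is $O(\log n)$. If $\delta=o(1/\log n)$, the added term is negligible compared with the range of the input. An input allowed to react to the counts could reproduce it exactly.

We show that exogeneity alone yields a polynomial rate. Our estimator has error $O(n^{-\gamma})$ for some $\gamma>0$, with no stationarity, mixing or smoothness assumption on the input (Theorem 3 and Corollary 4). The exponent depends on the strength of the feedback. In the model of order one with $b\in[\beta,2\beta]$, the best exponent lies between two constant multiples of $\beta/\log(1/\beta)$ (Theorem 5). The estimator uses the feedback to amplify an error in $\theta$ geometrically along a window of length $O(\log n)$, until no bounded input can account for it.

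The distinction between true and apparent contagion goes back at least to Feller [8], and the bias caused by a varying baseline is documented in [10]. The remedies we know of impose structure on the baseline. The closest work in discrete time is [3], which estimates the offspring mean of a branching process with stationary immigration, under conditions on the dependence of the immigration. For Hawkes processes, [5] detects short-term interactions against a heterogeneous background, and [16] treats an Itô semimartingale baseline under in-fill asymptotics. Identification with a common exogenous factor is studied in [13]. It can fail in continuous time, since an exponential Hawkes process is also a Cox process [19]. Polynomial minimax rates for the branching ratio appear in [12], where they are caused by long memory in the kernel. We know of no earlier rate for (1.1) with an arbitrary bounded input.

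Two general devices are borrowed. The use of unbiased estimates of polynomial approximations for upper bounds, and of moment matching for lower bounds, comes from functional estimation [14, 4, 17]. The marking of individuals in Section 6.3 is a variant of the classical decomposition of a Galton–Watson process according to its lines of descent [2, Chapter I].

Section 2 defines the model and Section 3 gives examples. The results are stated in Section 4 and applied in Section 5. The longer proofs are in Section 6.

## 2. Preliminaries

### 2.1. The model with an arbitrary input

Fix $p,q\ge1$ and $0<m<M$, and let $\mathsf W=[m,M]^{\mathbb Z}$. Let $\Theta_0$ be the set of $\theta=(a_{1:p},b_{1:q})$ with nonnegative entries whose sum is less than one. Put
$$
A_\theta(z)=1-\sum_{i=1}^pa_iz^i,\qquad B_\theta(z)=\sum_{j=1}^qb_jz^j,\qquad h^\theta(z)=\frac{B_\theta(z)}{A_\theta(z)}=\sum_{i\ge1}h_i^\theta z^i .
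$$
Then $h_i^\theta\ge0$ and $h^\theta(1)<1$. We write $\|\cdot\|_1$ for the $\ell^1$ norm of a sequence, or of the coefficients of a power series. For $\omega\in\mathsf W$, let $\xi$ be the bounded solution of $\xi_t=\omega_t+\sum_ia_i\xi_{t-i}$. It satisfies $m\le\xi_t\le M/A_\theta(1)$.

**Definition 1** (The law $\mathbb P_{\theta,\omega}$). At each time $t\in\mathbb Z$, a Poisson$(\xi_t)$ number of immigrants is born. Each individual born at time $t$ has a Poisson$(h_i^\theta)$ number of children at time $t+i$, for each $i\ge1$. All these variables are independent. Let $Y_t$ be the total number of births at time $t$. We denote by $\mathbb P_{\theta,\omega}$ the law of $(Y_t)$, and set $\mathcal F_t=\sigma(Y_s:s\le t)$.

This is the cluster construction of [11] in discrete time. Given $\mathcal F_{t-1}$, the variable $Y_t$ is Poisson with mean
$$
X_t=\xi_t+\sum_{i\ge1}h_i^\theta Y_{t-i},
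$$
and (1.1) holds. Every solution with bounded mean has this law, because the expected contribution to $Y_t$ of the counts before time $-T$ tends to zero as $T\to\infty$.

An estimator is a function of $Y_{1:n}=(Y_1,\dots,Y_n)$. It may depend on $m$, $M$ and the parameter set, but not on $\omega$.

### 2.2. Assumptions and a moment bound

We use the following conditions.

**(A-1)** The parameter set $\Theta$ is a compact subset of $\Theta_0$.

**(A-2)** For all $\theta\in\Theta$, we have $b_{1:q}\ne0$.

**(A-3)** The polynomials $P_\theta(z)=z^pA_\theta(1/z)$ and $Q_\theta(z)=z^qB_\theta(1/z)$ have no common complex root.

The last one is Condition (SL-4) of [7]. The letters $c,C$ denote positive constants that may change from line to line. Under (A-1), the polynomials $A_\theta$ are uniformly bounded away from zero on a disc of radius larger than one. Hence there is $\varrho\in(0,1)$ such that
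$$
h_i^\theta\le C\varrho^i\qquad(\theta\in\Theta,\ i\ge1).\tag{2.1}
$$

**Lemma 2.** *Assume (A-1). There are $\alpha\in(0,1)$ and $C$ such that, for all $\theta\in\Theta$, all $\omega\in\mathsf W$ and all finitely supported sequences with $0\le u_t\le\alpha$,*
$$
\mathbb E_{\theta,\omega}\exp\Big(\sum_tu_tY_t\Big)\le\exp\Big(C\sum_tu_t\Big).
$$

*Proof.* By Definition 1, the left-hand side is $\exp(\sum_t\xi_tg_t)$, where $g_t=0$ for large $t$ and $g_t=\exp(u_t+\sum_ih_i^\theta g_{t+i})-1$. Let $\bar h=\max_\Theta h^\theta(1)$. Choose $v>1$ with $v\bar h<1$, and $x_0\in(0,1)$ such that $e^x-1\le vx$ on $[0,x_0]$. Put $\alpha=(1-v\bar h)x_0$. Backward induction gives
$$
g_t\le v\Big(u_t+\sum_ih_i^\theta g_{t+i}\Big)\le vx_0 .
$$
Summing over $t\ge-T$ and letting $T\to\infty$, we get $\sum_tg_t\le v(1-v\bar h)^{-1}\sum_tu_t$. ∎

## 3. Examples

### 3.1. The PARX model with omitted covariates

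Let $\omega_t=f(V_{t-1})$, where $f$ takes values in $[m,M]$ and $(V_t)$ is an exogenous Markov chain, as in [1] and [7, Section 3.5]. Conditionally on the whole chain, the integrable stationary solution has law $\mathbb P_{\theta,\omega}$. Here the chain is unobserved, and its state space, its kernel and $f$ are unknown.

### 3.2. Immigration at an arbitrary rate

Taking $p=q=1$ and $a_1=0$ gives the *model of order one*,
$$
X_t=\omega_t+bY_{t-1}.\tag{3.1}
$$
This is a Galton–Watson process with offspring mean $b$ and immigration rate $\omega_t$. The input may combine seasonal effects, breaks and irregular fluctuations. Its values are incidental parameters in the sense of Neyman and Scott [15], with a single observation for each.

## 4. Main results

### 4.1. General order

**Theorem 3.** *Assume (A-1) and (A-2). There are $\Theta$-valued estimators $\hat\theta_n$ and constants $C,\gamma>0$, depending only on $\Theta$, $m$ and $M$, such that, for all $n\ge1$,*
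$$
\sup_{\theta\in\Theta}\ \sup_{\omega\in\mathsf W}\ \mathbb E_{\theta,\omega}\big\|h^{\hat\theta_n}-h^\theta\big\|_1\le Cn^{-\gamma}.
$$

The proof is in Section 6.1. To pass from $h^\theta$ to $\theta$, we use the identity
$$
A_\theta A_{\theta'}\,(h^\theta-h^{\theta'})=B_\theta A_{\theta'}-B_{\theta'}A_\theta .\tag{4.1}
$$
Under (A-1), both $\|A_\theta\|_1$ and $\|1/A_\theta\|_1$ are bounded. Thus $\|h^\theta-h^{\theta'}\|_1$ is comparable to the norm of the polynomial on the right-hand side.

**Corollary 4.** *Let $\theta_\star$ be an interior point of $\Theta_0$. The following assertions are equivalent.*

*(i) Condition (A-3) holds at $\theta_\star$.*

*(ii) There are a neighborhood $\Theta$ of $\theta_\star$, estimators $\hat\theta_n$ and $C,\gamma>0$ such that $\mathbb E_{\theta,\omega}|\hat\theta_n-\theta|\le Cn^{-\gamma}$ for all $n$, all $\theta\in\Theta$ and all $\omega\in\mathsf W$.*

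*(iii) Some sequence of estimators is consistent for every $\theta$ in a neighborhood of $\theta_\star$ and every constant input in $\mathsf W$.*

*Proof.* Assume (i). The right-hand side of (4.1) is a linear function of $\theta'-\theta$. It vanishes only if $Q_\theta(P_{\theta'}-P_\theta)=P_\theta(Q_{\theta'}-Q_\theta)$. At $\theta=\theta_\star$, coprimality then forces $P_\theta$ to divide $P_{\theta'}-P_\theta$, which has smaller degree, so $\theta'=\theta$. The linear map is therefore injective at $\theta_\star$, and uniformly bounded below on a compact neighborhood $\Theta$ of $\theta_\star$. Hence $|\theta'-\theta|\le C\|h^{\theta'}-h^\theta\|_1$ on $\Theta^2$, and Theorem 3 gives (ii). Clearly (ii) implies (iii).

The last implication is the necessity argument of [7]. If (i) fails, then $P_{\theta_\star}$ and $Q_{\theta_\star}$ have a nonconstant real monic common factor. Adding a small constant to this factor gives $\theta\neq\theta_\star$, arbitrarily close to $\theta_\star$, with $h^\theta=h^{\theta_\star}$. Constant inputs close to $(m+M)/2$ can be chosen so that the two sequences $\xi$ coincide. The two laws are then equal, and (iii) fails. ∎

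### 4.2. The exponent in the model of order one

For the model (3.1) and $0<\beta\le1/4$, define the minimax risk
$$
\mathcal R_n(\beta)=\inf_{\hat b}\ \sup_{b\in[\beta,2\beta]}\ \sup_{\omega\in\mathsf W}\ \mathbb E_{b,\omega}|\hat b-b| .
$$

**Theorem 5.** *There are $c,C,\beta_0>0$, depending only on $m$ and $M$, such that, for all $\beta\le\beta_0$ and all $n\ge1$,*
$$
c\,\beta^2\,n^{-C\beta/\log(1/\beta)}\ \le\ \mathcal R_n(\beta)\ \le\ C\,\beta\,n^{-c\beta/\log(1/\beta)} .
$$
*The lower bound still holds if the supremum over $\mathsf W$ is replaced by the supremum, over stationary ergodic laws on $\mathsf W$, of the risk averaged over the input.*

The two bounds are proved in Sections 6.2 and 6.3.

**Remark 1.** Theorem 5 gives the order of the exponent, but not its leading constant. In Theorem 3 we make no attempt to optimize $\gamma$, and the estimator is not designed for practical use. Both upper bounds rely on the Poisson form of the observation kernel.

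## 5. Applications

### 5.1. The PARX model of Section 3.1

The upper bounds are uniform in $\omega$, so they can be integrated over any law of the covariates. In particular, two models with nonzero feedback and the same law of the counts have the same $h^\theta$, whatever their covariate processes. By Corollary 4, the condition found in [7] for models without covariates is also necessary and sufficient, at interior points, for models with bounded unobserved covariates. The cost of omitting the covariates is the loss of the parametric rate. By the last assertion of Theorem 5, this loss occurs even for stationary ergodic covariates, which can always be written as functions of the Markov chain formed by their past.

### 5.2. The model of Section 3.2 near zero feedback

Taking $\beta=\log\log n/\log n$ in Theorem 5 gives, for large $n$,
$$
\inf_{\hat b}\ \sup_{b\in[0,1/2]}\ \sup_{\omega\in\mathsf W}\ \mathbb E_{b,\omega}|\hat b-b|\ \ge\ c\Big(\frac{\log\log n}{\log n}\Big)^2 .
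$$
Thus (A-2) cannot be removed from Theorem 3.

## 6. Postponed proofs

### 6.1. Proof of Theorem 3

In this section, constants depend only on $\Theta$, $m$ and $M$. Let $\theta\in\Theta$ be the true parameter and $\theta'\in\Theta$ a trial value. Write
$$
h=h^\theta,\qquad h'=h^{\theta'},\qquad d=h-h',\qquad r=\|d\|_1\le2 .
$$
For $t\ge1$, set
$$
S'_t=\sum_{i=1}^{t-1}h'_iY_{t-i},\qquad \xi_t^\circ=\xi_t+\sum_{i\ge t}h_iY_{t-i}.
$$
The first variable is observable and the second is $\mathcal F_0$-measurable. For $k\ge0$ and $z\in\mathbb C$, define
$$
\mathcal E_{t,k}(z)=\prod_{j=1}^k(1+z)^{Y_{t+j}}e^{-zS'_{t+j}} .
$$
Define entire functions of $z$ by $\varepsilon_0=f_0=0$ and
$$
\varepsilon_j=\sum_{i=1}^j(h_if_{j-i}+zd_i),\qquad f_j=(1+z)(e^{\varepsilon_j}-1).\tag{6.1}
$$

**Lemma 6.** *For $t\ge1$, $k\ge0$ and $z\in\mathbb C$,*
$$
\mathbb E[\mathcal E_{t,k}(z)\mid\mathcal F_t]=\exp\Big(z\sum_{j=1}^k\xi^\circ_{t+j}+\varepsilon_k(z)Y_t+\Gamma_{t,k}(z)\Big),
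$$
*where*
$$
\Gamma_{t,k}=\sum_{j=1}^kf_{k-j}\,\xi^\circ_{t+j}+\sum_{l=1}^{t-1}Y_{t-l}\sum_{j=1}^k(h_{j+l}f_{k-j}+zd_{j+l}).
$$

*Proof.* The left-hand side is an integral against the conditional law of $Y_{(t+1):(t+k)}$, which has all exponential moments. Integrate out $Y_{t+k},\dots,Y_{t+1}$ in this order. By induction and (6.1), when $Y_{t+j}$ is reached it appears through the factor $((1+z)e^{\varepsilon_{k-j}})^{Y_{t+j}}$. Its integration gives $\exp((z+f_{k-j})X_{t+j})$. Collecting the terms that remain at the end yields the formula. ∎

If $h'=h$, all the $\varepsilon_j$ vanish. The next lemma shows that otherwise they reach constant size within $O(\log(3/r))$ steps.

Fix a set $\mathsf R$ of $p+q$ distinct numbers $R\ge1$ satisfying $(1+R)\min_\Theta h^\theta(1)>1$. This is possible by (A-1) and (A-2). For $k\ge1$, put
$$
s_k(R)=\sup_{|z|\le R(1+1/k)}\ \sum_{j=0}^k\big(|\varepsilon_j(z)|+|f_j(z)|\big).
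$$

**Lemma 7.** *There are $c_1>0$ and $C_1\ge2$ such that the following assertions hold for all $\theta,\theta'\in\Theta$.*

*(i) If $k\ge1$ and $C_1^kr\le1$, then $s_k(R)\le C_1^kr$ for all $R\in\mathsf R$.*

*(ii) If $r>0$, there are $R\in\mathsf R$ and $1\le k\le C_1\log(3/r)$ such that*
$$
s_k(R)\le C_1\qquad\text{and}\qquad|\varepsilon_k(R)-\varepsilon_{k-1}(R)|\ge c_1 .
$$

*Proof.* Let $\lambda=\lambda(R,\theta)>1$ solve $(1+R)h(1/\lambda)=1$. The numbers $\pi_i=(1+R)h_i\lambda^{-i}$ then sum to one. By continuity and compactness, the points $0$, $1$ and $1/\lambda(R,\theta)$, for $R\in\mathsf R$, are separated from each other uniformly in $\theta$.

**Step 1: an upper bound.** Let $|z|\le R(1+1/k)$ and $u_j=\max_{i\le j}\lambda^{-i}|\varepsilon_i(z)|$. Since $|e^x-1|\le|x|e^{|x|}$, (6.1) gives
$$
u_j\le(1+1/k)\exp(\lambda^{j-1}u_{j-1})\,u_{j-1}+2Rr\lambda^{-j}.
$$
Put $C_0=2e^2R/(\lambda-1)$. If $j\le k$ and $u_i\le C_0r$ for all $i<j$, iterating this inequality gives
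$$
u_j\le e\,\exp\Big(\frac{C_0r\lambda^k}{\lambda-1}\Big)\frac{2Rr}{\lambda-1}.
$$
The right-hand side is at most $C_0r$ when $C_0r\lambda^k\le\lambda-1$. By induction, there is a constant $\eta_0\in(0,1)$ such that
$$
r\lambda^k\le\eta_0\quad\Longrightarrow\quad|\varepsilon_j(z)|+|f_j(z)|\le Cr\lambda^j\quad(j\le k).\tag{6.2}
$$
In that case $s_k(R)\le Cr\lambda^k$. This proves (i).

**Step 2: Assertion (ii) for small $r$.** The polynomial in (4.1) has degree at most $p+q$ and vanishes at zero. By Lagrange interpolation, there is a constant $c_0>0$ such that $|d(1/\lambda)|\ge c_0r$ for some $R\in\mathsf R$. Fix this $R$ and take $z=R$.

Let $\eta\le\eta_0$ be a constant to be chosen, and let $l$ be the largest integer with $r\lambda^l\le\eta$. We take $r$ small enough that $l\geq1$. Set $x_j=\lambda^{-j}(\varepsilon_j-\varepsilon_{j-1})$. For $1\le j\le l$, (6.2) gives $|x_j|\le Cr$ and $f_j=(1+R)\varepsilon_j+O(r^2\lambda^{2j})$. Taking differences in (6.1), we obtain
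$$
x_j=\sum_{i=1}^{j-1}\pi_ix_{j-i}+Rd_j\lambda^{-j}+O(r^2\lambda^j).
$$
Summing over $j\le l$ yields
$$
\sum_{j=1}^lx_j\sum_{i>l-j}\pi_i=R\,d(1/\lambda)+O(r\lambda^{-l}+r\eta).
$$
Note that $\lambda^{-l}\le\lambda r/\eta$. Choose $\eta$ and then $r_0$ so small that the right-hand side has modulus at least $c_0r/2$ whenever $r\le r_0$.

We have $\sum_{i>l-j}\pi_i\le(1+R)\lambda^{j-l}$. Hence, for a large constant $i_0$, the terms with $j<l-i_0$ contribute at most $c_0r/4$. Some $k\ge1$ in $[l-i_0,l]$ therefore satisfies $|x_k|\ge cr$, so that
$$
|\varepsilon_k(R)-\varepsilon_{k-1}(R)|\ge cr\lambda^k\ge c\eta\lambda^{-i_0-1}.
$$
The bounds on $k$ and $s_k(R)$ follow from $r\lambda^k\le\eta_0$ and (6.2).

**Step 3: Assertion (ii) for $r\ge r_0$.** Fix any $R\in\mathsf R$. If $\varepsilon_k(R)=\varepsilon_{k-1}(R)$ for all $1\le k\le p+q$, then (6.1) gives $d_1=\dots=d_{p+q}=0$. The polynomial in (4.1) then vanishes at zero to an order exceeding $p+q$, so $r=0$. Consequently, the continuous function $\max_{k\le p+q}|\varepsilon_k(R)-\varepsilon_{k-1}(R)|$ has a positive minimum on the compact set $\{r\ge r_0\}\subset\Theta^2$. By compactness again, $s_k(R)$ is bounded for $k\le p+q$. ∎

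The variable $\mathcal E_{t,k}(R)$ need not have a finite variance, so we truncate its Taylor series. For an entire function $F(z)=\sum_j\phi_jz^j$, its de la Vallée Poussin mean is
$$
\mathcal V_NF(z)=\sum_{j<2N}\min(1,2-j/N)\,\phi_jz^j .
$$

**Lemma 8.** *For $R>0$ and $k,N\ge1$,*
$$
|F(R)-\mathcal V_NF(R)|\le4\cdot2^{-N/k}\sup_{|z|\le R(1+1/k)}|F(z)| .
$$

*Proof.* The function $\mathcal V_NF$ is twice one Fejér mean of $F$ minus another. Fejér means do not increase the supremum on a circle, so $|F-\mathcal V_NF|\le4\sup|F|$ on the disc. Moreover, $F-\mathcal V_NF$ vanishes to order at least $N$ at zero. Apply the Schwarz lemma and use $(1+1/k)^k\ge2$. ∎

We can now prove the theorem. It suffices to consider large $n$.

**The estimator.** We use constants $L_0$, $H$, $L$, $C_3$ and $\tau$, chosen below in this order, where $L$ and $C_3$ are positive integers. Put $k_n=\lfloor\tau\log n\rfloor$ and $N=C_3k_n$. Define
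$$
Z_t=\sum_{l=1}^{t-1}\varrho^lY_{t-l},\qquad E_t=\{Y_t=L,\ Z_t\le L_0\},\qquad\mathsf T=\mathbb Z\cap[n/2,3n/4],
$$
and, for each trial value $\theta'$,
$$
\hat F_k(z)=\frac1n\sum_{t\in\mathsf T}\mathbf 1_{E_t}\,\mathcal E_{t,k}(z),\qquad\hat G_k=\mathcal V_N\hat F_k .
$$
Let $\Theta_n\subset\Theta$ be an $n^{-1/(2p+2q)}$-net of $\Theta$ with at most $C\sqrt n$ points. Call $\theta'\in\Theta_n$ *accepted* if, for all $R\in\mathsf R$ and $1\le k\le k_n$, the numbers $\hat G_{k-1}(R)$ and $\hat G_k(R)$ are positive and
$$
\big|\log\big(\hat G_k(R)/\hat G_{k-1}(R)\big)\big|\le H+1 .
$$
Let $\hat\theta_n$ be the first accepted point in a fixed ordering, or a fixed point of $\Theta$ if none is accepted.

**Three likely events.** Define $F_k$ like $\hat F_k$, with $\mathcal E_{t,k}$ replaced by its conditional expectation given $\mathcal F_t$. Let $M_1=1+\max_\Theta M/A_\theta(1)$. We claim that, with probability $1-O(n^{-1/6})$, uniformly in $\theta$ and $\omega$:

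(a) $\xi^\circ_t\le M_1$ for all $t\ge n/2$;

(b) at least $c_Ln$ of the events $E_t$, $t\in\mathsf T$, occur, where $c_L>0$ depends on $L$;

(c) $|\hat G_k(R)-\mathcal V_NF_k(R)|\le n^{-1/20}$ for all $\theta'\in\Theta_n$, $R\in\mathsf R$ and $k\le k_n$.

Assertion (a) follows from Markov's inequality, since $\mathbb E\sum_{t\ge n/2}(\xi_t^\circ-\xi_t)\le C\varrho^{n/2}$ by (2.1).

For (b), Lemma 2 gives $\sum_{t=1}^nZ_t\le C\sum_{t=1}^nY_t\le Cn$ with probability at least $1-e^{-n}$. Choose $L_0$ so that, on this event, at most $n/8$ indices $t\le n$ have $Z_t>L_0$. For the other $t\in\mathsf T$, (a) gives $m\le X_t\le M_1+CL_0$. Thus $\mathbb P(E_t\mid\mathcal F_{t-1})$ is bounded below by a positive constant depending on $L$. The sum $\sum_{t\in\mathsf T}(\mathbf 1_{E_t}-\mathbb P(E_t\mid\mathcal F_{t-1}))$ has variance at most $n$, so Chebyshev's inequality gives (b).

For (c), let $|z|=\alpha/4$. Then
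$$
|\mathcal E_{t,k}(z)|^2\le\exp\Big(\frac\alpha2\sum_{j=1}^k(Y_{t+j}+S'_{t+j})\Big),
$$
and the right-hand side has expectation at most $e^{Ck}$ by Lemma 2. The terms of $\hat F_k-F_k$ with indices at distance at least $k$ are orthogonal. Hence $\mathbb E|\hat F_k(z)-F_k(z)|^2\le2ke^{Ck}/n$. Applying Cauchy's formula to the first $2N$ Taylor coefficients gives
$$
\big\|\hat G_k(R)-\mathcal V_NF_k(R)\big\|_{L^2}\le C^Nn^{-1/2}\le n^{-2/5},
$$
provided $\tau$ is small enough given $C_3$. Chebyshev's inequality and a union bound over $O(\sqrt n\log n)$ triples $(\theta',R,k)$ give (c).

From now on, assume (a), (b) and (c).

**The ratio statistic.** Suppose that $\theta'\in\Theta_n$, $R\in\mathsf R$ and $1\le k\le k_n$ satisfy $s_k(R)\le C_1$. Let $j\in\{k-1,k\}$ and $|z|\le R(1+1/k)$. By (2.1) and (a), we have $|\Gamma_{t,j}(z)|\le C_2$ on $E_t$ for all $t\in\mathsf T$, where $C_2$ *does not depend on $L$*. Lemma 6 gives
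$$
F_j(z)=e^{L\varepsilon_j(z)}\,\frac1n\sum_{t\in\mathsf T}\mathbf 1_{E_t}\exp\Big(z\sum_{i=1}^j\xi^\circ_{t+i}+\Gamma_{t,j}(z)\Big).
$$
At $z=R$ all the terms are nonnegative. Comparing them one by one, and using (b), we get
$$
\Big|\log\frac{F_k(R)}{F_{k-1}(R)}-L\big(\varepsilon_k(R)-\varepsilon_{k-1}(R)\big)\Big|\le RM_1+2C_2,
$$
$$
|F_j(z)|\le e^{RM_1+2LC_1+2C_2}F_j(R),\qquad F_j(R)\ge c_Le^{-LC_1-C_2}.
$$
Set $H=M_1\max\mathsf R+2C_2+\log3$, and choose $L>(2H+1)/c_1$. By Lemma 8, we can then choose $C_3$ so that $|\mathcal V_NF_j(R)-F_j(R)|\le F_j(R)/4$. With (c), this gives $\hat G_j(R)/F_j(R)\in[1/2,3/2]$ for large $n$. Therefore
$$
\Big|\log\frac{\hat G_k(R)}{\hat G_{k-1}(R)}-L\big(\varepsilon_k(R)-\varepsilon_{k-1}(R)\big)\Big|\le H.\tag{6.3}
$$

**Conclusion.** By (4.1), a point of $\Theta_n$ nearest to $\theta$ has $r\le Cn^{-1/(2p+2q)}$. Decrease $\tau$ so that $C_1^{k_n}n^{-1/(2p+2q)}\to0$. For large $n$, Lemma 7(i) gives $s_k(R)\le1/L$ for all $k\le k_n$ and $R\in\mathsf R$. By (6.3), this point is accepted.

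Now let $\theta'\in\Theta_n$ satisfy $r>0$ and $C_1\log(3/r)\le k_n$. Apply (6.3) to the pair $(R,k)$ of Lemma 7(ii). The logarithm of the ratio has modulus at least $Lc_1-H>H+1$, so $\theta'$ is not accepted.

It follows that $\|h^{\hat\theta_n}-h^\theta\|_1\le3e^{-k_n/C_1}$ with probability $1-O(n^{-1/6})$. This norm never exceeds $2$, so the theorem holds with $\gamma=\min(\tau/C_1,1/6)$. ∎

### 6.2. Proof of the upper bound in Theorem 5

From now on, constants depend only on $m$ and $M$. Write $(y)_j=y(y-1)\cdots(y-j+1)$ and put $K=\lceil2eM/\beta\rceil$. Consider the Charlier polynomial
$$
\mathcal C(y;s)=\sum_{j=0}^K\binom Kj(y)_j(-s)^{K-j},
$$
which is the $K$-th derivative of $(1+z)^ye^{-zs}$ at $z=0$. If $Y$ is Poisson$(x)$, then $\mathbb E[(Y)_j(1+z)^Ye^{-zs}]=x^j(1+z)^je^{z(x-s)}$. Differentiating gives
$$
\mathbb E[(Y)_j\,\mathcal C(Y;s)]=x^j\sum_{i\le\min(j,K)}\binom ji(K)_i(x-s)^{K-i}.\tag{6.4}
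$$
For $2\le k\le n/2$ and $u\in[\beta,2\beta]$, define
$$
T_t(u)=M^{-Kk}\prod_{j=1}^k\mathcal C(Y_{t+j};uY_{t+j-1}).
$$
By (6.4) with $j=0$,
$$
\mathbb E[T_t(b)\mid\mathcal F_t]=\prod_{j=1}^k(\omega_{t+j}/M)^K\le1.\tag{6.5}
$$

Now let $u\le b$. For polynomials in $y$, write $g\succeq\tilde g$ if $g-\tilde g$ is a nonnegative combination of the $(y)_j$. In particular $y^j\succeq(y)_j$. Integrating out the count $Y_s$ applies the linear map
$$
g\longmapsto\big(y\mapsto\mathbb E[g(Y)\,\mathcal C(Y;uy)]\big),\qquad Y\sim\text{Poisson}(\omega_s+by).
$$
By (6.4), this map preserves $\succeq$. It sends $1$ to a polynomial $\succeq(b-u)^K(y)_K$. It sends $(y)_K$ to a polynomial $\succeq K!\,(\omega_s+by)^K$, which dominates both $K!\,b^K(y)_K$ and $K!\,m^K$. Since $K!\,b^K\ge(Kb/e)^K\ge(2M)^K$, applying the map $k$ times gives
$$
\mathbb E[T_t(u)\mid\mathcal F_t]\ge M^{-Kk}(b-u)^K(K!\,b^K)^{k-2}K!\,m^K\ge\Big(\frac{(b-u)\,m\,2^{k-1}}{bM}\Big)^K.\tag{6.6}
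$$
This is at least $3$ when $b-u\ge\delta:=12(M/m)\beta2^{-k}$.

Let $\bar T(u)$ be the average of $T_t(u)$ over $1\le t\le n-k$, and let $\bar\mu(u)$ be the average of the conditional means $\mathbb E[T_t(u)\mid\mathcal F_t]$. Define $\hat b$ as the smallest $u\in[\beta,2\beta]$ with $\bar T(u)\le2$, or as $2\beta$ if there is none. If $\sup_u|\bar T-\bar\mu|<1$, then (6.5) and (6.6) give $b-\delta\le\hat b\le b$.

The function $T_t$ is a polynomial in $u$ of degree at most $Kk$. Its coefficients are bounded by
$$
M^{-Kk}\prod_{j=1}^k(Y_{t+j}+Y_{t+j-1})^K\le(CK)^{Kk}\exp\Big(\frac\alpha4\sum_{j=1}^k(Y_{t+j}+Y_{t+j-1})\Big).
$$
Apply Lemma 2 on the set $b\in[0,1/2]$, and apply to each coefficient the orthogonality argument used for (c) above. This yields
$$
\mathbb E\sup_u|\bar T-\bar\mu|\le(C_4K)^{Kk}n^{-1/2}
$$
for some $C_4\ge3$. Take $k=\lfloor\log n/(4K\log(C_4K))\rfloor$. If $k\ge2$, the last bound is at most $n^{-1/4}\le2^{-k}$, so $\mathcal R_n(\beta)\le C\beta2^{-k}$. If $k<2$, the same inequality follows from $\mathcal R_n(\beta)\le\beta$. Since $K\log(C_4K)\le C\beta^{-1}\log(1/\beta)$, the upper bound is proved. ∎

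### 6.3. Proof of the lower bound in Theorem 5

We represent a small increase of the offspring mean as an extra, integer-valued immigration. We then imitate this immigration by a random exogenous input.

Let $M'=(m+M)/2$. For an integer $K\ge1$, let $\nu$ be the law of $\frac{m+M'}2+\frac{M'-m}2\cos\vartheta$, where $\vartheta$ has density proportional to $\sin^{2K}\vartheta$ on the circle. We need a weighted Markov inequality with explicit dependence on $K$.

**Lemma 9.** *If $L\ge K$ is an integer and $g$ is a polynomial of degree at most $L$, then*
$$
\int|g'|\,d\nu\le C\,\frac{L^2}K\int|g|\,d\nu .
$$

*Proof.* After an affine change of variable, the interval is $[-1,1]$. Let $\|\cdot\|$ be the $L^1$ norm on the circle. Bernstein's inequality in $L^1$ [18, Chapter X] states that $\|T'\|\le l\|T\|$ for every trigonometric polynomial $T$ of degree at most $l$.

Suppose that $l\ge K$ and that such a $T$ vanishes to order at least $K+1$ at $0$ and $\pi$. We claim that
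$$
\|T/\sin\|\le C(l/K)\|T\|.\tag{6.7}
$$
Taylor's formula gives $|T(\vartheta)|\le|\vartheta|^Kl^{K+1}\|T\|/K!$ for $|\vartheta|\le\pi$. With $\vartheta_0=K/(el)$, it follows that $\int_0^{\vartheta_0}|T(\vartheta)|\,d\vartheta/\vartheta\le(l/K)\|T\|$. The same argument applies on the other side of $0$ and on both sides of $\pi$. Elsewhere $|\sin\vartheta|\ge2\vartheta_0/\pi$. This proves (6.7).

Now take $T=g(\cos)\sin^{2K}$ and $l=3L$. By (6.7), the trigonometric polynomial
$$
T_1=g'(\cos)\sin^{2K+1}=2K\cos\cdot\,T/\sin-T'
$$
satisfies $\|T_1\|\le Cl\|T\|$. Applying (6.7) to $T_1$ concludes the proof. ∎

**Step 1: marking.** Let $\kappa\in(0,1/2)$ be small enough that $M'/(1-\kappa)\le M$. Both $\kappa$ and $K$ will be fixed in Step 3. Put
$$
b=\beta,\qquad b'=\frac b{1-\kappa},\qquad\delta=b'-b=\kappa b',\qquad\kappa'=\frac\kappa{1-\kappa}.
$$
Under both $b$ and $b'$, set $\omega_t=m$ for $t\notin[1,n]$. Under $b'$, set $\omega_t=x_t/(1-\kappa)$ for $1\le t\le n$, where the $x_t$ are i.i.d. with law proportional to $e^{(1+\kappa')x}\nu(dx)$.

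Let $\chi$ have the law on the nonnegative integers defined by
$$
\kappa\,\mathbb P(\chi=j)+(1-\kappa)\mathbf 1_{\{j=0\}}=e^{-\delta}\delta^j/j! .
$$
This is a probability law because $e^{-\delta}\ge1-\kappa$. It satisfies $\mathbb E\chi=b'$, and $\mathbb P(\chi=j)\le b'\delta^{j-1}/j!$ for $j\ge1$.

The process with parameter $b'$ can be generated as follows.

- Each individual at time $0$ is marked independently with probability $\kappa$.
- At time $t\geq1$, a Poisson$(x_t)$ number of unmarked immigrants and $J_t\sim\text{Poisson}(\kappa'x_t)$ marked immigrants arrive.
- Every individual has a Poisson$(b)$ number of unmarked children.
- Every marked individual also has marked children, whose number is an independent copy of $\chi$.

To check this, suppose that, given the input and the counts up to time $t-1$, the marks at time $t-1$ are i.i.d. Bernoulli$(\kappa)$. Each individual then has a Poisson$(\delta)$ number of marked children. The numbers of unmarked and marked individuals at time $t$ are therefore independent Poisson variables with means $(1-\kappa)X_t$ and $\kappa X_t$, where $X_t=\omega_t+b'Y_{t-1}$. This gives the required transition, and the hypothesis on the marks holds at time $t$.

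Let $N_t$ be the number of marked individuals at time $t$. Then
$$
N_t=J_t+\sum_{i=1}^{N_{t-1}}\chi_{t,i},\qquad I_t=N_t+\text{Poisson}(x_t),\qquad Y_t=I_t+\text{Poisson}(bY_{t-1}).\tag{6.8}
$$
We have $\mathbb P(N_0\ne0)\le2M\kappa$. A monotone coupling shows that the laws of $Y_0$ under $b$ and $b'$ differ by at most $4M\delta$ in total variation. At a cost $C\kappa$, we may thus set $N_0=0$ and give $Y_0$ its law under $b$. The sequence $I_{1:n}$ is then independent of $Y_0$ and of the Poisson$(b)$ offspring variables.

The last equation of (6.8) also generates the model with parameter $b$, if the $I_t$ are independent Poisson$(\omega_t)$ variables. It remains to approximate the law of $I_{1:n}$ by a mixture of products of Poisson laws with means in $[m,M']$.

**Step 2: imitating a fixed number of individuals.** Put $z_J=\int e^xx^J\nu(dx)$ and $\rho(dx)=e^x\nu(dx)/z_0$, and let $g_y(x)=x^y/y!$. Given the whole sequence $(N_t,J_t)$, the $x_t$ are independent with laws $e^xx^{J_t}\nu(dx)/z_{J_t}$. Hence the $I_t$ are conditionally independent with laws $q_{N_t,J_t}$, where
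$$
q_{N,J}(y)=z_J^{-1}\int g_y^{(N)}(x)\,x^J\,\nu(dx).
$$
For a bounded function $s$, define the signed Poisson mixture
$$
\Pi s(y)=\int e^{-x}g_y(x)\,s(x)\,\rho(dx)=z_0^{-1}\int g_ys\,d\nu .
$$
Then $\Pi1=q_{0,0}$, $\|\Pi s\|_1\le\|s\|_\infty$ and $|\Pi s(y)|\le\|s\|_\infty M^y/y!$.

Fix $N\ge1$, $0\le J\le N$ and $i\ge0$. On polynomials of degree at most $2^iK$, with the $L^1(\nu)$ norm, consider the functional $g\mapsto(z_0/z_J)\int g^{(N)}x^Jd\nu$. Since $z_0x^J/z_J\le(M/m)^N$, Lemma 9 bounds its norm by $(C4^iK)^N$. By the Hahn–Banach theorem, it is represented by a function $s_i\in L^\infty(\nu)$ with the same bound. Thus $\Pi s_i(y)=q_{N,J}(y)$ for $y\le2^iK$.

Put $\sigma_0^{N,J}=s_0$ and $\sigma_i^{N,J}=s_i-s_{i-1}$ for $i\ge1$. For some $C_5\ge1$,
$$
\|\sigma_i^{N,J}\|_\infty\le(C_54^iK)^N .\tag{6.9}
$$
Let $Q=\lfloor K\log K/6\rfloor$. For $i\ge1$, the sequence $\Pi\sigma_i^{N,J}$ vanishes up to $L=2^{i-1}K\ge iK$. If $K$ is large, then $Q\ge3$ and
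$$
\sum_{y>L}M^y/y!\le L^{-L/2}\le K^{-iK/2}\le16^{-iQ}.
$$
Consequently, for $1\le N\le Q$,
$$
\|\Pi\sigma_i^{N,J}\|_1\le(C_5K)^N4^{-iQ}\quad(i\ge0),\qquad q_{N,J}=\sum_{i\ge0}\Pi\sigma_i^{N,J}.\tag{6.10}
$$

**Step 3: imitating a cycle.** Choose
$$
K=\Big\lfloor\frac1{128C_5\beta}\Big\rfloor,\quad U=8C_5K,\quad D=\Big\lceil\frac{\log_2(8n)}Q\Big\rceil,\quad\zeta=8^D,\quad\kappa=\frac\beta{2(M+1)\zeta}.
$$
For $\beta_0$ small, $K$ is large and $\kappa$ is small, as required above. Moreover,
$$
Ub'\le1/8,\qquad2U\zeta\kappa'M\le1/8,\qquad2U\zeta\delta\le1/8.\tag{6.11}
$$

Run the chain $(N_t,J_t)$ for all $t\ge1$, and cut it after each time at which $N_t=0$. The pieces are i.i.d. *cycles* $\mathsf c=(N_j,J_j)_{1\le j\le\ell}$, with $N_j\ge1$ for $j<\ell$ and $N_\ell=0$. Write
$$
|\mathsf c|=\sum_jN_j\ge\ell-1,\qquad N^*=\max_jN_j,\qquad\Xi=U^{|\mathsf c|}\zeta^{N^*}\mathbf 1_{\{\ell\ge2\}}.
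$$
We claim that $\ell<\infty$ almost surely and that
$$
\mathbb E\,\Xi\le1/4.\tag{6.12}
$$
Set $\Lambda_j=2^{N_j}\prod_{i=1}^jU^{N_i}\zeta^{(N_i-N_{i-1})^+}$. We have $(N_j-N_{j-1})^+\le J_j+\sum_i(\chi_{j,i}-1)^+$. For $N\ge1$, (6.11) therefore gives
$$
\mathbb E\big[(2U)^{N_j}\zeta^{(N_j-N)^+}\,\big|\,N_{j-1}=N\big]\le e^{2U\zeta\kappa'M}\big(1+2Ub'e^{2U\zeta\delta}\big)^N\le2^N .
$$
Thus $(\Lambda_{j\wedge\ell})_{j\ge1}$ is a nonnegative supermartingale. As $\Lambda_j\ge U^j$ on $\{\ell>j\}$, the length $\ell$ is finite. As $\Xi\le\Lambda_\ell\mathbf 1_{\{N_1\ge1\}}$, we get
$$
\mathbb E\,\Xi\le\mathbb E\big[(2U\zeta)^{J_1}\mathbf 1_{\{J_1\ge1\}}\big]\le e^{1/8}-1,
$$
which proves (6.12).

Given a cycle, the corresponding values of $I$ have law $q_{\mathsf c}=\bigotimes_{j\le\ell}q_{N_j,J_j}$. We approximate it by $\Pi^{\otimes\ell}s_{\mathsf c}$, where
$$
s_{\mathsf c}(x_{1:\ell})=\mathbf 1_{\{N^*\le Q\}}\sum_{i_1+\dots+i_{\ell-1}\le D}\ \prod_{j<\ell}\sigma_{i_j}^{N_j,J_j}(x_j).
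$$
Let $e_{\mathsf c}=\|q_{\mathsf c}-\Pi^{\otimes\ell}s_{\mathsf c}\|_1$. For $\ell=1$ we have $s_{\mathsf c}=1$ and $e_{\mathsf c}=0$. For $\ell\ge2$ the sum has at most $2^{D+\ell-1}$ terms, so (6.9) gives
$$
2^\ell\|s_{\mathsf c}\|_\infty\le2^{D+2\ell-1}(C_5K)^{|\mathsf c|}4^{DN^*}\le\Xi.\tag{6.13}
$$
If $\ell\ge2$ and $N^*\le Q$, then (6.10) gives
$$
e_{\mathsf c}\le(C_5K)^{|\mathsf c|}\sum_{i_1+\dots+i_{\ell-1}>D}4^{-Q(i_1+\dots+i_{\ell-1})}\le(C_5K)^{|\mathsf c|}\,2^{\ell-1}\,2^{-QD}\le2^{-QD}\,\Xi .
$$
If $N^*>Q$, then $e_{\mathsf c}=1\le2^{-QD}\Xi$ as well. By (6.12) and the choice of $D$,
$$
\mathbb E\,e_{\mathsf c}\le1/(32n).\tag{6.14}
$$

**Step 4: the approximation is a positive mixture.** Let $\mathbb P(\mathsf c)$ be the probability of a cycle. Put $\Phi_0=1$ and
$$
\Phi_t(x_{1:t})=\sum\mathbb P(\mathsf c_1)\cdots\mathbb P(\mathsf c_l)\,(s_{\mathsf c_1}\otimes\dots\otimes s_{\mathsf c_l})(x_{1:t}),
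$$
where the sum is over all finite sequences of cycles of total length $t$. The functions $s_{\mathsf c}$ may take negative values. We show by induction that nevertheless $\Phi_t\ge\Phi_{t-1}/2>0$.

By (6.12), $\mathbb P(\ell=1)\ge3/4$. The induction hypothesis gives $0<\Phi_{t-j}\le2^{j-1}\Phi_{t-1}$ for $1\le j\le t$. Decomposing the sum according to its last cycle and using (6.13), we obtain
$$
\Phi_t\ge\Phi_{t-1}\Big(\frac34-\mathbb E\big[2^\ell\|s_{\mathsf c}\|_\infty\mathbf 1_{\{\ell\ge2\}}\big]\Big)\ge\frac12\Phi_{t-1}.
$$

The law of $I_{1:n}$, restricted to $\{N_n=0\}$, is given by the sum defining $\Phi_n$ with each $s_{\mathsf c}$ replaced by $q_{\mathsf c}$. Also $\mathbb P(N_n\ne0)\le\mathbb EN_n\le C\kappa$. For each sequence of cycles, the tensor product of the $q_{\mathsf c_i}$ and that of their approximations differ by at most $\prod_i(1+e_{\mathsf c_i})-1$ in $\ell^1$. There are at most $n$ cycles, and they are i.i.d. By (6.14),
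$$
\big\|\mathrm{Law}(I_{1:n})-\Pi^{\otimes n}\Phi_n\big\|_1\le C\kappa+(1+\mathbb E\,e_{\mathsf c})^n-1\le C\kappa+e^{1/32}-1 .
$$
Normalizing the positive measure $\Phi_n\,d\rho^{\otimes n}$ at most doubles this error. We take the resulting probability measure as the prior for $\omega_{1:n}$ under $b$.

By Step 1, for $\beta_0$ small, the two mixture laws of $Y_{1:n}$ are at total variation distance at most $1/4$. Le Cam's two-point inequality then gives $\mathcal R_n(\beta)\ge\delta/4$. Since $\zeta\le64n^{3/Q}$ and $Q\ge c\beta^{-1}\log(1/\beta)$,
$$
\delta\ge\kappa\beta\ge c\beta^2n^{-3/Q}\ge c\beta^2n^{-C\beta/\log(1/\beta)} .
$$

**Step 5: stationary inputs.** Let $t_0$ be a large constant, and construct the two priors with $n'=20(n+t_0)$ in place of $n$. For each prior, concatenate independent copies of the block of length $n'$ and apply an independent uniform shift modulo $n'$. This gives two stationary ergodic laws on $\mathsf W$.

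With probability at least $19/20$, the observation window lies in a single block, after its first $t_0$ positions. In that case, whatever the earlier inputs, the expected number of individuals in the window who descend from individuals born before the block is at most $2M2^{-t_0}$. The two laws of the observations are therefore at total variation distance at most $1/4+1/20+8M2^{-t_0}\le1/2$. Le Cam's inequality gives the same lower bound, with different constants. ∎

## References

[1] A. Agosto, G. Cavaliere, D. Kristensen and A. Rahbek. Modeling corporate defaults: Poisson autoregressions with exogenous covariates (PARX). *J. Empirical Finance* 38 (2016).

[2] K. B. Athreya and P. E. Ney. *Branching Processes*. Springer, 1972.

[3] Y. Boubacar Maïnassara and L. Rabehasaina. Estimation of subcritical Galton Watson processes with correlated immigration. arXiv:2404.12137.

[4] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39 (2011).

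[5] Y. Chen, F. Li, A. Schneider, Y. Nevmyvaka, A. Amarasingham and H. Lam. Detection of short-term temporal dependencies in Hawkes processes with heterogeneous background dynamics. *Proc. Mach. Learn. Res.* 216 (2023).

[6] D. R. Cox. Statistical analysis of time series: some recent developments. *Scand. J. Statist.* 8 (1981).

[7] R. Douc, F. Roueff and T. Sim. Necessary and sufficient conditions for the identifiability of observation-driven models. arXiv:1904.02893.

[8] W. Feller. On a general class of "contagious" distributions. *Ann. Math. Statist.* 14 (1943).

[9] R. Ferland, A. Latour and D. Oraichi. Integer-valued GARCH process. *J. Time Series Anal.* 27 (2006).

[10] V. Filimonov and D. Sornette. Apparent criticality and calibration issues in the Hawkes self-excited point process model: application to high-frequency financial data. arXiv:1308.6756.

[11] A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. *J. Appl. Probab.* 11 (1974).

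[12] M. Herrera-Marín. Minimax and adaptive inference for branching ratios under long memory. arXiv:2609.38267.

[13] J. Jung and K. Lee. Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428.

[14] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113 (1999).

[15] J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica* 16 (1948).

[16] Y. Potiron, O. Scaillet, V. Volkov and S. Yu. Estimation of branching ratio for Hawkes processes with Itô semimartingale baseline. Working paper.

[17] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62 (2016).

[18] A. Zygmund. *Trigonometric Series*, Vol. II, 2nd edition. Cambridge University Press, 1959.

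[19] *When is a Hawkes process a Cox process?* arXiv:2612.26908.
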